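# TWO LOWER BOUNDS FOR LAGRANGIAN RELAXATION BY WEIGHTED MATROID INTERSECTION

Claude

*Autonomous unpublished manuscript*

## Abstract:

Consider a combinatorial optimization problem and a Lagrangian relaxation of it whose subproblem is weighted matroid intersection. We ask how tight such a relaxation can be. The matroids and the dualized linear constraints may be chosen freely for each problem size, but may not depend on the objective function. The size of the relaxation counts elements and dualized inequalities. Rank inequalities are not counted, so the known lower bounds for linear programs do not apply.

We prove two unconditional lower bounds. For the traveling salesman problem on n cities, a relaxation with no duality gap has size 2^{Ω(n)}. One with relative gap at most ε, on all costs satisfying the triangle inequality, has size 2^{Ω(min(ε^{−1/6}, √n))}. For Boolean maximum constraint satisfaction problems, relaxations of polynomial size have no better worst-case guarantee than a constant number of Sherali–Adams rounds. In particular, they cannot improve on the ratio 1/2 for maximum cut or 7/8 for maximum 3-satisfiability. Both bounds hold for arbitrary submodular base polytopes.

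## 1. Introduction:

Let V be a finite set of solutions, for instance the tours on n cities, and consider a family of objective functions φ : V → ℝ. Suppose that each solution is represented by a set of k elements, independent in two matroids on a set E₀, and that each φ is represented by weights on E₀. The representing sets may satisfy further linear constraints. Dualizing these leaves the problem (P_k) of finding a maximum weight common independent k-set, and each choice of multipliers gives a bound on max φ.

Held and Karp [1970] used this method with one matroid. Brezovec, Cornuéjols and Glover [1985] gave an algorithm that reoptimizes (P_k) when the weights change, and proposed using it to compute tight relaxations of problems such as the traveling salesman problem. We study how tight these relaxations can be under the best choice of matroids.

We work in a more general model. Let f be a submodular function on the subsets of E, with f(∅) = 0, and write y(S) = Σ(y_j : j in S). The **base polytope** of f is

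B = {y in ℝ^E : y(S) ≤ f(S) for all S ⊆ E, y(E) = f(E)}.

A **relaxation of size m** consists of a base polytope B on m elements and a point y^v of B for each v in V. We require that each φ have an affine function L with L(y^v) = φ(v) for all v. The bound given by the relaxation is

LR(φ) = min_L max{L(y) : y in B},

where L ranges over all such functions. By linear programming duality, LR(φ) is the maximum of any one such L over Q = B ∩ aff{y^v : v in V}. For minimization problems, min and max are interchanged. Neither B nor the points y^v may depend on φ. We make no assumption on the complexity of f or on the magnitude of the multipliers.

A Lagrangian relaxation by (P_k), with t dualized inequalities and any number of dualized equations, yields a relaxation of size 2|E₀| + 2t that is at least as tight. To see this, truncate both matroids to rank k. Take the product of their base polytopes with one segment {(s, −s) : 0 ≤ s ≤ s_max} for each slack variable s. Then Q enforces every side constraint, as well as the equality of the two copies of E₀. By Edmonds [1970], the two base polytopes intersect in the convex hull of the common bases. The same construction covers any number of matroids, and it covers ordinary linear programs.

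Lower bounds for linear programs go back to Yannakakis [1991]. Fiorini, Massar, Pokutta, Tiwary and de Wolf [2015] showed that an exact formulation of the traveling salesman problem needs 2^{Ω(√n)} inequalities, and Rothvoss [2017] raised this to 2^{Ω(n)}. Braun, Fiorini, Pokutta and Steurer [2015] treated approximate formulations. Chan, Lee, Raghavendra and Steurer [2016] showed that, for constraint satisfaction, linear programs of polynomial size are no stronger than a constant number of rounds of the hierarchy of Sherali and Adams [1990]. Kothari, Meka and Raghavendra [2017] treated much larger linear programs, and Kothari and Lin [2026] obtained nearly exponential bounds for semidefinite programs.

These results charge for every inequality, or for the order of a matrix. A matroid supplies exponentially many inequalities free of charge, and they cannot in general be replaced by a small linear program. Rothvoss [2013] proved this by counting, and explicit examples appear in Appendix D of arXiv:2612.35578. We know of no earlier superpolynomial lower bound that allows arbitrary matroids.

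Our first lower bound, in Section 3, concerns the traveling salesman problem. Exactness requires size 2^{Ω(n)}. Moreover, there is a constant c > 0 such that a relaxation of size m ≤ 2^{c√n} has relative gap at least c/(log m)⁶ on some costs satisfying the triangle inequality. Thus gap ε cannot be reached with size polynomial in n and 1/ε. Our second lower bound, in Section 4, extends the theorem of Chan et al. from linear programs to all relaxations of polynomial size.

The exact bound rests on the exchange digraph that underlies the optimality criterion of Brezovec et al. The approximate bounds need a different tool, which moves the points of B a short distance into a face that is a product of small pieces. This tool was suggested by the theorem of Razborov [1992b] that submodular complexity measures are small. We also use Razborov's corruption lemma [1992a], and we plant instances in the manner of Sherstov [2011] and Chan et al. The pruning in Theorem 5 is related to the thickness argument of Raz and McKenzie [1999].

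## 2. Preliminary Results:

Let B be the base polytope of f. Norms and diameters are taken in ℓ₁, and 1_S is the incidence vector of S. For w in ℝ^E and y in B, define the **slack**

σ(w, y) = max{w·x : x in B} − w·y.

It is convex in w. We write σ(S, y) for σ(1_S, y) = f(S) − y(S). This set function is nonnegative, submodular, and at most the diameter of B. Call S **tight** at y if σ(S, y) = 0. Tight sets are closed under union and intersection.

We use three standard facts; see Edmonds [1970] and Fujishige [2005]. First, the greedy algorithm gives

σ(w, y) = ∫ σ({j : w_j > t}, y) dt,  (1)

where t ranges over ℝ. Second, base polytopes are closed under products, translation, multiplication by a real number, taking faces, nonempty intersection with a box, and summing the coordinates within the classes of a partition. Third, suppose that x(U₁), …, x(U_h) are constant for x in B. Put two elements in the same class when no U_s separates them. Then B is a product of base polytopes on these classes, and we say that B **splits** along this partition.

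Let B′ be a face of B, with function f′ and slack σ′. For y in B and y′ in B′,

σ(S, y) = σ′(S, y′) + [f(S) − f′(S)] + (y′ − y)(S),  (2)

and the bracket is nonnegative.

**Lemma 1:** Let y be in B, and let T_i be the smallest set containing i that is tight at y. The cone generated by B − y is generated by the vectors 1_i − 1_j with j in T_i.

**Proof:** Each of these vectors is a feasible direction, since every tight set containing i contains j. Conversely, suppose that w_i ≤ w_j whenever j is in T_i. Every level set of w is then a union of sets T_i, and so is tight. By (1), y maximizes w over B. The result follows from Farkas' lemma. □

When y is a base of a matroid, the pairs in Lemma 1 with i ≠ j are the arcs of its exchange digraph.

**Lemma 2:** For y in B and U ⊆ E, there is a point y′ of B at which U is tight, with y′ ≥ y on U and y′ ≤ y on E − U. In particular, ‖y′ − y‖ = 2σ(U, y).

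**Proof:** Maximize y′(U) over the points of B that satisfy the sign conditions. If U is not tight at y′, then for some i in U the smallest tight set containing i has an element j outside U. A small step in the direction 1_i − 1_j improves y′, a contradiction. □

By **tightening** U we mean replacing B by the face on which U is tight, and replacing each y by a fixed choice of y′.

The next lemma removes all dependence on the magnitude of f and of the multipliers.

**Lemma 3:** Let B have m elements. Suppose that finitely many points y^v of B and vectors w^a satisfy σ(w^a, y^v) ≤ 1 for all a and v. Then there are a base polytope B̃ with at most m² elements and diameter at most 4m⁴, points ỹ^v of B̃, random sets S(a), and numbers γ(a) ≥ 0 such that

σ(w^a, y^v) = γ(a) + 𝔼 σ̃(S(a), ỹ^v) for all a and v,

where σ̃ is the slack in B̃.

**Proof:** Let y⁰ be the centroid of the convex hull of the y^v, and put g(S) = σ(S, y⁰). On a convex body of dimension less than m, a nonnegative affine function is at most m times its value at the centroid. Hence

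|(y^v − y⁰)(S)| ≤ m g(S).

For λ ≥ 0, let Π(λ) be the partition in which two elements share a class when no set S with g(S) ≤ λ separates them. Consider a class C and an element i of C. For each j outside C, choose such a set separating i from j. Let P be the intersection of the chosen sets that contain i, and let R be the union of the others. Then C = P − (P ∩ R). Since g is nonnegative and submodular, g(P) and g(P ∩ R) are at most mλ. Therefore

|(y^v − y⁰)(C)| ≤ 2m²λ.  (3)

Put λ₀ = 0, and let λ₁ < … < λ_s be the positive values at which Π(λ) changes. Each change is a refinement, so s < m. For k ≥ 1, map y to the vector of numbers (y − y⁰)(C)/λ_k, indexed by the classes C of Π(λ_k). Let B_k be the intersection of the image of B with the box in which all coordinates lie in [−2m², 2m²]. This is a base polytope, with function f_k and slack σ_k. By (3), it contains the image y_k^v of y^v. Let B̃ be the product of the B_k, and let ỹ^v = (y₁^v, …, y_s^v). The bounds on the number of elements and on the diameter hold.

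Suppose that λ_k ≤ g(S) < λ_{k+1}, where λ_{s+1} = ∞. Then S is the union of a set S̃ of classes of Π(λ_k). If k = 0, then (3) gives σ(S, y^v) = g(S) for every v. If k ≥ 1, then

σ(S, y^v) = [g(S) − λ_k f_k(S̃)] + λ_k σ_k(S̃, y_k^v).

The bracket is nonnegative and independent of v, and the last slack equals σ̃(S̃, ỹ^v).

Substitute these expressions into (1) with w = w^a. Since λ_k ≤ g(S), the sets S̃ receive total weight at most σ(w^a, y⁰) ≤ 1. Use these weights as the distribution of S(a), and give the remaining probability to the empty set. □

In the next two lemmas, U is a random subset of E. We put

p_j = Pr[j is in U], ℓ(i, j) = Pr[U separates i and j], μ(y) = 𝔼 σ(U, y).

If μ′ is the corresponding function for a face B′, then (2) gives

μ′(y′) ≤ μ(y) − p·(y′ − y).  (4)

**Lemma 4:** Let h be a positive integer and let 0 < β ≤ 1/h. There are a random face B′ of B, a random partition along which B′ splits, and a random map y → y′ from B to B′ such that

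(a) 𝔼 ‖y′ − y‖ ≤ 8μ(y)/β for every y in B,

(b) 𝔼 p·(y′ − y) ≥ −3βh μ(y) for every y in B, and

(c) elements i and j share a class with probability at most exp(−h ℓ(i, j)).

**Proof:** Choose t uniformly in [0, β). Tighten in turn the sets T_k = {j : p_j > t + kβ}, for the integers k with T_k different from ∅ and E. These sets form a chain. By the sign conditions of Lemma 2, no move decreases p·y or any y(T_k). The total distance moved is therefore at most 2Σ_k σ(T_k, y). By (1) and convexity, this bound has expectation 2σ(p, y)/β ≤ 2μ(y)/β.

Let μ₀ be the value of μ for the new point in the new face. By (4), μ₀ ≤ μ(y). The new face splits along the sets T_k − T_{k+1}, on each of which p varies by at most β.

Now draw independent copies U₁, …, U_h of U and tighten them in turn. Let 2δ_s be the distance moved at step s, and let μ_s be the value of μ after this step. Given the earlier steps, δ_s has expectation μ_{s−1}. The move sums to zero on each set T_k − T_{k+1}, so it changes p·y by at most βδ_s. By (4), μ_s ≤ μ_{s−1} + βδ_s. It follows that

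𝔼 μ_s ≤ (1 + β)^s μ(y) ≤ 3μ(y), and so Σ_s 𝔼 δ_s ≤ 3h μ(y).

This proves (b). It also proves (a), since 2/β + 6h ≤ 8/β. For (c), use the partition determined by U₁, …, U_h. □

**Lemma 5:** Let K be a positive integer, and let B have diameter Δ and at most 2^K elements. Suppose that |w_i − w_j| ≤ ℓ(i, j) + 2^{−K} for all i and j. Then, for all y and ȳ in B,

|w·(y − ȳ)| ≤ 1300 K³ (μ(y) + μ(ȳ)) + 2^{1−K} Δ.

**Proof:** Start from B₀ = B. For k = 1, …, K, apply Lemma 4 to B_{k−1} with h = 4K·2^k and β = 1/(Kh). This gives a face B_k and images y_k and ȳ_k of the two points. By (4) and Lemma 4(b), each stage multiplies the expected value of μ by at most 1 + 3/K. Lemma 4(a) then gives

𝔼 ‖y_k − y_{k−1}‖ ≤ 32e³ K² 2^k μ(y).

Say that stage k fails if two elements with ℓ(i, j) > 2^{−k} share a class. This has probability at most 2^{2K} e^{−4K} ≤ 2^{−3K}. If stage k does not fail, then w varies by at most 2^{1−k} on each class. Since B_k splits, we then have

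|w·(x − x′)| ≤ 2^{−k} ‖x − x′‖ for all x and x′ in B_k.

For k = 0 this inequality always holds, with E as the only class. Consequently

𝔼 |w·(y_k − y_{k−1})| ≤ 64e³ K² μ(y) + 2^{−3K} Δ,

and similarly for ȳ. Also, 𝔼 |w·(y_K − ȳ_K)| ≤ (2^{−K} + 2^{−3K})Δ. Adding these 2K + 1 inequalities proves the lemma. □

Our last lemma is the exclusive-or construction of Garey, Johnson and Tarjan [1976].

**Lemma 6:** Let e and e′ be vertex-disjoint edges of a multigraph H. By adding twelve vertices we can obtain a multigraph whose Hamiltonian cycles correspond to those Hamiltonian cycles of H that use exactly one of e and e′. Each edge of H is represented by an edge that is used exactly when the original is used.

**Proof:** Subdivide e by p₁, …, p₄ and e′ by p₁′, …, p₄′. Join each p_i to p_i′ by a path of length two. Every Hamiltonian cycle contains these four paths. Of the five edges replacing e, it therefore uses either the first, third and fifth, or the second and fourth. The same holds for e′.

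Equal choices on the two sides create a subtour. Unequal choices create one path through all twelve vertices, which joins the ends of e or the ends of e′. The first of the five edges on each side represents the original edge. □

We call this operation **tying** e to e′. It can be repeated, using the representing edges.

## 3. The First Lower Bound:

In this section we consider the symmetric traveling salesman problem. Costs are called **metric** if they are nonnegative and satisfy the triangle inequality. We begin with exact relaxations. We use the theorem of Rothvoss [2017] that any linear system projecting onto the perfect matching polytope of K_r, r even, has 2^{Ω(r)} inequalities. The graph in our proof is that of Yannakakis [1991] with a switch added.

**Theorem 1:** A relaxation of the traveling salesman problem on n cities that has no gap for any metric costs has size 2^{Ω(n)}.

**Proof:** Let m be the size. Any costs become metric when a large constant is added to every edge, and this shifts the bound and the optimum equally. So there is no gap for any costs. Choose an affine map π that sends each y^v to the incidence vector of the tour v. Then π(Q) is the traveling salesman polytope P, since the two have the same minimum for every cost vector.

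Fix a tour v, with incidence vector x⁰. The cone generated by Q − y^v is the intersection of the cone generated by B − y^v with a subspace. By Lemma 1, the cone generated by P − x⁰ is therefore a linear image of a system of equations in at most m² nonnegative variables.

Let r be the largest even integer with 9r + 1 ≤ n. Take complete graphs on a₁, …, a_r and on c₁, …, c_r. For i ≥ 2, join a_i to c_i by a path of length two. Join a₁ to c₁ by a path of length three, and replace its middle edge by two parallel edges s and s′. Add a duplicate of each edge a_{2k−1}a_{2k}. Every Hamiltonian cycle traverses the r paths and contains a perfect matching of the a_i. Every perfect matching of the a_i occurs in this way, with either s or s′.

Tie each duplicate to s, and lengthen the path from a₂ to c₂ until there are n vertices. The result is a simple graph G. Its Hamiltonian cycles through s use no duplicate, and they induce all the perfect matchings of the complete graph K_r on the a_i. Those through s′ use every duplicate and no edge of K_r. Let x⁰ be a cycle of the second kind.

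In the cone generated by P − x⁰, set the coordinates outside G to zero and project onto the edges of K_r. We obtain the cone generated by the perfect matchings. Requiring the coordinates to sum to r/2 gives the perfect matching polytope. We have added only equations, so m² ≥ 2^{Ω(r)}. □

This proof uses sets that are exactly tight. When there is a gap, no useful set need be tight, and Lemma 5 takes the place of Lemma 1.

We first consider an auxiliary problem. Its solutions are the subsets b of {0, 1, …, r}. For each nonempty subset a there is an objective

φ_a(b) = 1 − (1 − |a ∩ b|)²,

whose maximum is 1.

We need Razborov's corruption lemma, in the form of Lemma 4 of Braun et al. [2015]. Let r ≡ 3 (mod 4). For s = 0, 1, let 𝔼_s denote expectation over a uniform pair (a, b) of subsets of {1, …, r}, each of size (r + 1)/4, with |a ∩ b| = s. There is a constant κ > 0 such that, for large r and all functions F and G with values in [0, 1],

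½ 𝔼₀[F(a)G(b)] − 𝔼₁[F(a)G(b)] ≤ 2^{−κr}.  (5)

**Theorem 2:** There is a constant c > 0 such that, for all large r ≡ 3 (mod 4), every relaxation of the auxiliary problem of size at most 2^{cr} has LR(φ_a) ≥ 1 + c/r³ for some a.

**Proof:** Put K = ⌊κr/2⌋, and take c small enough that the size is at most 2^{K/8}. Let ε = max_a LR(φ_a) − 1. We may assume that ε ≤ 1. If w^a is the linear part of an optimal L for φ_a, then

σ(w^a, y^b) = LR(φ_a) − 1 + (1 − |a ∩ b|)² ≤ 2r².

Apply Lemma 3 to the vectors w^a/(2r²). The resulting polytope has at most 2^{K/4} elements and diameter at most 4·2^{K/2}. For a ⊆ {1, …, r}, let S_a be the random set associated with a ∪ {0}.

For elements i and j, let F(a) be the probability that S_a separates them. Call b bad for this pair if

𝔼₀[F(a) | b] > 2 𝔼₁[F(a) | b] + 2^{−K}.

The set b is uniform under both 𝔼₀ and 𝔼₁. Applying (5) with G the indicator of the bad sets shows that b is bad with probability at most 2^{1−K}. There are at most 2^{K/2} pairs, so we can fix a set b that is bad for none of them.

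Let U = S_a, where a is drawn under 𝔼₁ given b. Let w be half the expected incidence vector of S_a, where a is drawn under 𝔼₀ given b. By the choice of b, the vector w satisfies the hypothesis of Lemma 5.

Let y and ȳ be the new points representing the solutions b and {0}. If |a ∩ b| = 1, both solutions are optimal for the objective of a ∪ {0}. Hence μ(y) and μ(ȳ) are at most ε/(2r²). If a ∩ b is empty, their values are 0 and 1. Subtracting the two identities of Lemma 3 and averaging over such a gives w·(ȳ − y) = 1/(4r²). By Lemma 5,

1/(4r²) ≤ 1300 K³ ε/r² + 8·2^{−K/2}.

Thus ε = Ω(1/r³). □

**Theorem 3:** There is a constant c > 0 with the following property. For every relaxation of the traveling salesman problem on n cities, of size m with 2 ≤ m ≤ 2^{c√n}, there are metric costs with optimum OPT > 0 and

LR ≤ (1 − c/(log m)⁶) OPT.

**Proof:** Choose r = O(log m) large enough that Theorem 2 applies to size m. Identify b with its incidence vector. For 0 ≤ i < j ≤ r, introduce four Boolean variables x₀₀, x₀₁, x₁₀ and x₁₁. Require exactly one true literal in each of the lists

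(x₀₀, x₀₁, x₁₀, x₁₁), (x₁₀, x₁₁, not b_i), (x₀₁, x₁₁, not b_j).

Every b extends uniquely to a solution of this system, and in that solution x₁₁ = b_i b_j.

For each variable take two parallel edges, one for each of its literals. For each list take a bundle of parallel edges, one for each literal in the list. Join all these bundles into a ring by single edges. A Hamiltonian cycle uses exactly one edge of each bundle. Now tie each edge of a list to the edge of the opposite literal in the bundle of its variable.

We obtain a simple graph G on n₀ = O(r²) vertices, whose Hamiltonian cycles correspond to the sets b. It has distinct edges e_ij, i ≤ j, such that e_ij is used exactly when b_i b_j = 1. If c is small, then n₀ ≤ n.

Put W = r + 3. Given a, assign cost W − 1 to e_ii for i in a, and cost W + 2 to e_ij for i < j in a. Assign W to the other edges of G, and W + r + 1 to the pairs that are not edges. All costs lie between r + 2 and 2r + 4, so they are metric. The cycle corresponding to b costs n₀W − φ_a(b), and a tour that leaves G costs at least n₀W. Hence OPT = n₀W − 1 = O(r³).

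Place the other n − n₀ cities at the location of one fixed city, and let each cycle visit them when it visits that city. Neither the costs of the cycles nor OPT changes. Restricting the relaxation to these tours gives a relaxation of the auxiliary problem. By Theorem 2, some a gives LR ≤ OPT − Ω(1/r³). The relative gap is Ω(1/r⁶). □

## 4. The Second Lower Bound:

Lemma 5 loses a factor that grows with the size of the relaxation, so it does not give a constant gap. In this section we use a decomposition whose total loss tends to zero.

Let J_D be the cone of all sums of nonnegative functions of Boolean variables in which each term depends on at most D variables. For a fixed number of variables this cone is finitely generated, and so it is closed. The bound given by D Sherali–Adams rounds for maximizing a function g is

SA_D(g) = min{c : c − g is in J_D};

see Chan et al. [2016].

Fix integers q ≥ 2 and d ≥ 1, and a function g : {0,1}^q → ℝ. The **planted problem** of order N has solutions v = (v₁, …, v_q), where each v_i is in {0,1}^N. Let a = ((r₁, b₁), …, (r_q, b_q)), with r_i in {1, …, N} and b_i in {0,1}. Each such a defines an objective

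φ_a(v) = g(v₁(r₁) ⊕ b₁, …, v_q(r_q) ⊕ b_q).

We will show that, for large N, a relaxation of size N^d does no better on these objectives than 100d Sherali–Adams rounds do on g. Put

ρ = N^{−1/(100q)} and τ = ⌊ρ^{−5}⌋.

Then τ^{5q} ≤ N^{1/4} and ρ^{4q} = N^{−1/25}.

We perform the following experiment independently for each i. Choose u_i uniformly in {0,1}^N. A **block of level k** is a sequence of τ^k pairs (r, u_i(r)), where the indices r are independent and uniform. Given z_i in {0, 1, ∗}, let v_i be u_i if z_i = 0, the complement of u_i if z_i = 1, and a new uniform string if z_i = ∗.

The distribution of the blocks does not depend on z, and neither does that of v. If z is in {0,1}^q and a consists of blocks of level 0, then φ_a(v) = g(z).

Let F be a function with values in [0, 1] of at most one block for each i, all of level at most 5q. Changing one bit of u changes 𝔼[F | u] by at most N^{−3/4}. The bounded differences inequality (McDiarmid [1989]) therefore gives

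Pr[ |𝔼[F | u] − 𝔼F| > N^{−1/5} ] ≤ 2 exp(−2N^{1/10}/q).  (6)

A **configuration** X consists of

(i) a set A ⊆ {1, …, q} and a level k_i ≤ 5q for each i in A,

(ii) a base polytope B on a set E, with a point y^v for each v = (v_i : i in A), and

(iii) a set S(x) ⊆ E for each x = (x_i : i in A), where x_i is a block of level k_i.

For z in {0, 1, ∗}^A, define

Φ_X(z) = 𝔼 σ(S(x), y^v), and put ‖Φ_X‖ = Σ_z Φ_X(z).

Call X **sparse** if each element belongs to S(x) with probability at most ρ^{4q}.

Throughout this section, every configuration has O(N^{4d}) elements and diameter O(N^{4d}). The symbols O and o refer to N → ∞ with q and d fixed, and are uniform over configurations and over z. An event of probability exp(−N^{Ω(1)}) thus contributes o(1) to an expected slack. The letter γ denotes a nonnegative number that does not depend on z.

The next two theorems write Φ_X as γ plus nonnegative terms plus an error o(1 + ‖Φ_X‖). Summing such an identity over z shows that the nonnegative terms have total norm O(1 + ‖Φ_X‖). We may therefore compose a bounded number of these identities without changing the form of the error.

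**Theorem 4:** For every configuration X there is a random sparse configuration X′, with the same set A and the same levels, such that

Φ_X = γ + 𝔼 Φ_{X′} + o(1 + ‖Φ_X‖).

The number of elements and the diameter are at most doubled.

**Proof:** Apply Lemma 4, with U distributed as S(x), h = ⌈N^{1/20}⌉ and β = N^{−1/10}. Make its random choices independently of u, x and v. Write y for y^v, and y′ for its image. Note that 𝔼 μ(y) = Φ_X(∗, …, ∗) ≤ ‖Φ_X‖.

Take expectations in (2) with S = S(x). The bracket contributes a nonnegative number independent of z. Given u, the blocks are independent of v, so the last term contributes

𝔼 p·(y′ − y) + 𝔼 (𝔼[1_S | u] − p)·(y′ − y).

The first expectation does not depend on z, because v is uniform for every z. By Lemma 4(b), it is at least −3βh‖Φ_X‖, and βh tends to zero. By (6) and Lemma 4(a), the second expectation has absolute value at most 8N^{−1/10}‖Φ_X‖ + o(1). Hence

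Φ_X(z) = γ + 𝔼 σ′(S(x), y′) + o(1 + ‖Φ_X‖).

By Lemma 4(c), except with probability exp(−N^{Ω(1)}), any two elements of the same class have ℓ(i, j) ≤ N^{−1/25}. In the exceptional case, let all the sets of X′ be empty. Otherwise choose a representative in each class, and let c(j) be the representative of the class of j. Give X′ the polytope B′ × (−B′) on E × {+, −}, the points (y′, −y′), and the sets

S′ = {(j, +) : j in S, c(j) not in S} ∪ {(j, −) : j not in S, c(j) in S}.

Each copy of j belongs to S′ with probability at most ℓ(j, c(j)), so X′ is sparse.

Since B′ splits, σ′(S, y′) is the sum of the slacks of the sets S ∩ C over the classes C. The sum of the coordinates in C is constant on B′. Therefore the slack of S ∩ C at y′ in B′ equals the slack of C − S at −y′ in −B′. For each class, S′ contains exactly one of these two parts. Its slack is thus σ′(S, y′). □

The second step replaces a sparse configuration by configurations of small total weight. Each of them has a larger block in only one coordinate.

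**Theorem 5:** Let X be a sparse configuration with A nonempty and all levels less than 5q. There are a random weight ω, with 0 ≤ ω ≤ O(ρ), and a random configuration X′ such that

Φ_X = γ + 𝔼[ω Φ_{X′}] + o(1 + ‖Φ_X‖).

The configuration X′ has the same A, B and points as X. One of its levels is larger by one, and the others are unchanged.

**Proof:** We first describe an operation on one coordinate i in A. Write x = (x_i, x_{−i}), and let p_j = Pr[j is in S(x) | x_{−i}]. Choose θ in [ρ², ρ] with density 1/(θ ln(1/ρ)), and put T = {j : p_j > θ}. The set T depends on θ and x_{−i} only.

A block of level k_i + 1 consists of τ blocks x_i^1, …, x_i^τ of level k_i. Put S_s = S(x_i^s, x_{−i}), and let p̂ be the average of the incidence vectors of S₁, …, S_τ. Given u_i, the τ blocks are independent. We have τθ² ≥ 1/(2ρ) and N^{−1/5} ≤ θ/2 for large N. So (6) and Hoeffding's inequality show that, except with probability exp(−N^{Ω(1)}),

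p̂_j ≤ 2θ for all j outside T.  (7)

Define w_j = 2θ for j in T, and w_j = min(p̂_j, 2θ) otherwise. When (7) holds, the average incidence vector of the sets S_s ∪ T is (1 − 2θ)1_T + w. By (1), this vector has slack (1 − 2θ)σ(T, y) + σ(w, y). Apply submodularity to each pair S_s, T, and then convexity to the sets S_s ∪ T. We obtain

(1/τ) Σ_s σ(S_s, y) = (1/τ) Σ_s σ(S_s ∩ T, y) + σ(w, y) − 2θσ(T, y) + Γ,  (8)

with Γ ≥ 0. The terms linear in y cancel, so Γ does not depend on y. Both Γ and the event (7) are determined by θ and the blocks. Hence the expected contribution of Γ is independent of z.

Now put y = y^v and take expectations in (8). The left side gives Φ_X(z). The first term on the right gives 𝔼 Φ_Y(z), where Y is X with each S(x) replaced by S(x) ∩ T. The levels of Y are those of X. By (1), the second term gives 𝔼[2θ Φ_Z(z)]. Here Z has level k_i + 1 in coordinate i and has the sets {j : w_j > t}, with t uniform in [0, 2θ].

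For the third term, average first over θ. By (1) and the choice of density, the average of 2θσ(T, y) is at most 2σ(p, y)/ln(1/ρ). By convexity, σ(p, y) is at most the expected slack of S(x_i′, x_{−i}), where x_i′ is an independent copy of x_i drawn with a new string u_i′. The expectation of this slack is the value of Φ_X with z_i changed to ∗. So the third term is O(‖Φ_X‖/log N). We have shown that

Φ_X = γ + 𝔼 Φ_Y + 𝔼[2θ Φ_Z] + o(1 + ‖Φ_X‖).  (9)

We set Z aside and repeat the operation on Y. A **pass** applies it once to each coordinate of A. Suppose that, at the start of a pass, every element belongs to the current set with probability at most α ≤ ρ^{4q}. Fix an element j. Let P_i be the event that, at the start of the pass, its conditional probability given x_{−i} exceeds ρ². This event depends only on x_{−i}, and Pr[P_i] ≤ α/ρ² < 1. The sets only shrink, so j remains in the set at the end of the pass only if every P_i holds.

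If |A| = 1, there are no other blocks and P_i is empty. Otherwise we use the inequality of Loomis and Whitney [1949], in its form for product measures (Finner [1992]). It gives

Pr[every P_i holds] ≤ Π_i Pr[P_i]^{1/(|A|−1)} ≤ (α/ρ²)^{q/(q−1)} ≤ α^{1+1/(2q−2)}.

The last step uses ρ² ≥ α^{1/(2q)}.

We start with α = N^{−1/25}. After a number of passes depending only on q and d, we reach α ≤ N^{−9d}. The remaining set is then nonempty with probability O(N^{−5d}), so its expected slack is o(1). We have used (9) a bounded number of times. The terms set aside each have weight at most 2ρ, and together they form the term 𝔼[ω Φ_{X′}]. □

We now alternate Theorems 4 and 5. When a coordinate reaches level 5q, we condition on it. By then the weight has fallen by a power of N that does not depend on q. This is why only O(d) coordinates are ever conditioned on.

**Theorem 6:** Let c be a real number. Suppose that, for infinitely many N, the planted problem has a relaxation of size at most N^d with LR(φ_a) ≤ c for every a. Then c − g is in J_{100d}.

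**Proof:** Put t₀ = 100q(4d + 1). We prove the following claim for t = 0, 1, …, t₀.

Let X be a configuration with all levels less than 5q, whose number of elements and diameter are at most 2^{t₀−t}·4N^{4d}. Then, on {0,1}^A, the function Φ_X differs by at most

o(1 + ‖Φ_X‖) + O(ρ^t N^{4d})

from a member of J_D, where D = ⌊(t + Σ_{i in A} k_i)/(5q)⌋.

For t = 0, use the zero function. If A is empty, Φ_X is a nonnegative constant. Otherwise, Theorems 4 and 5 give

Φ_X = γ + 𝔼[ω Φ_{X′}] + o(1 + ‖Φ_X‖),

with ω = O(ρ) and 𝔼[ω‖Φ_{X′}‖] = O(1 + ‖Φ_X‖). The sum of the levels has increased by one. If all levels of X′ are less than 5q, the claim for t − 1 applies to X′ with the same D.

Suppose instead that coordinate i of X′ has level 5q. Fixing x_i and v_i gives a configuration on A − i. For ζ in {0, 1, ∗}, let X_ζ be this configuration when (x_i, v_i) is drawn with z_i = ζ. The coordinates are independent, so

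Φ_{X′}(z) = Σ_ζ [z_i = ζ] 𝔼 Φ_{X_ζ}(z_{−i}) and ‖Φ_{X′}‖ = Σ_ζ 𝔼 ‖Φ_{X_ζ}‖,

where the bracket is an indicator. Removing i lowers the sum of the levels by 5q. The claim for t − 1 therefore applies to X_ζ with D − 1 in place of D. Multiplication by the indicator sends J_{D−1} into J_D.

In both cases, Φ_{X′} is within o(1 + ‖Φ_{X′}‖) + O(ρ^{t−1}N^{4d}) of J_D. Multiplying by ω and averaging proves the claim.

Now consider the given relaxation. After scaling g and c, we may assume that c − g ≤ 1. Let w^a be the linear part of an optimal L for φ_a. Then

σ(w^a, y^v) = LR(φ_a) − φ_a(v) ≤ 1.

Apply Lemma 3, and draw all the sets S(a) in advance. This gives a random configuration X with A = {1, …, q}, all levels zero, and 𝔼‖Φ_X‖ ≤ 3^q. For z in {0,1}^q,

c − g(z) = 𝔼[c − LR(φ_a) + γ(a)] + 𝔼 Φ_X(z).

The first term is nonnegative and independent of z. Apply the claim with t = t₀. Here ρ^t N^{4d} = 1/N and D = 20(4d + 1) ≤ 100d. So c − g is within o(1) of the closed cone J_{100d}. Since c − g does not depend on N, it belongs to this cone. □

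Fix a finite set of Boolean predicates. In the associated maximum constraint satisfaction problem on n variables, the solutions are the 2^n assignments. An instance is a list of predicates applied to variables, and its objective is the fraction of them that are satisfied.

**Theorem 7:** Fix an integer d ≥ 1, and suppose that a relaxation of this problem of size at most n^d is given for each large n. Let g be the objective of any fixed instance, and let c < SA_{100(d+1)}(g). Then, for all large n, some instance obtained from g by renaming its variables has LR > c.

In particular, for every ε > 0 and all large n:

(i) for maximum cut, some instance has optimum at most 1/2 + ε and LR ≥ 1 − ε;

(ii) for maximum 3-satisfiability, some instance has optimum at most 7/8 + ε and LR ≥ 1 − ε.

**Proof:** Let g have q ≥ 2 variables, and put N = ⌊n/(2q)⌋. Label 2qN of the n variables by triples (i, r, b). Given a solution v of the planted problem, assign v_i(r) ⊕ b to the variable (i, r, b), and assign zero to the unlabeled variables. On these assignments, φ_a is the objective of the copy of g on the variables (i, r_i, b_i).

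We thus obtain a relaxation of the planted problem, of size at most N^{d+1} when n is large. Restricting the set of solutions cannot increase LR. If every copy had LR ≤ c for infinitely many n, Theorem 6 would give SA_{100(d+1)}(g) ≤ c, a contradiction.

For every D and δ > 0, Charikar, Makarychev and Makarychev [2009] give a maximum cut instance with optimum at most 1/2 + δ and SA_D ≥ 1 − δ. Schoenebeck [2008] gives a 3-satisfiability instance with optimum at most 7/8 + δ and SA_D = 1. Taking δ = ε/2 proves (i) and (ii). □

Conversely, D Sherali–Adams rounds form a linear program with n^{O(D)} inequalities, and hence a relaxation of size n^{O(D)}. For these problems, then, arbitrary matroids add nothing to the worst-case power of linear programs of polynomial size. In particular, no choice of matroids of polynomial size matches the semidefinite bound of Goemans and Williamson [1995] for maximum cut.

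Our results leave three questions open. Theorem 7 is proved only for polynomial size, whereas the bounds for linear programs reach size 2^{n^{Ω(1)}}. The gap in Theorem 3 tends slowly to zero, and we have not proved a constant gap for metric costs. Finally, we do not know whether perfect matching in general graphs has an exact relaxation of polynomial size. The method of Theorem 1 cannot decide this, since the cones at the vertices of the perfect matching polytope have small formulations (Ventura and Eisenbrand [2003]).
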